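\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\cW}{\mathcal W}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cN}{\mathcal N}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}

\title{Optimal Recovery of One-hidden-layer Convolutional Neural Networks with Arbitrary Lipschitz Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
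\maketitle

\begin{abstract}
We consider recovering both layers of a one-hidden-layer convolutional neural network (CNN) with $k$ non-overlapping Gaussian patches of size $r$, from $n$ labels with noise level $\nu$. For every non-constant Lipschitz activation we give a polynomial-time algorithm that converges linearly to error $O(\nu\sqrt{(k+r)/n})$, plus a term doubly exponentially small in $n$. We prove that this rate is minimax optimal for each such activation. For monotone activations the algorithm needs $O(k+r)$ samples. In comparison, the guarantee of Cao and Gu needs order $k(k+r)$ samples for ReLU, and its error does not vanish with the noise. For general activations the sample size is given by an explicit formula, which equals $k+r\sqrt k$ up to logarithms for $|z|$. A low-degree lower bound matches it, up to logarithms, for a class that contains all even activations. Finally, we show that overlap changes the answer: with stride $r/2$ and $k=r$, low-degree tests need $\tilde\Omega(k^{13/10})$ samples even for ReLU.
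\end{abstract}

\section{Introduction}

Convolutional networks owe much of their success in deep learning to weight sharing. A filter of size $r$ applied to $k$ patches and followed by a linear layer has only $k+r$ parameters, although it reads up to $kr$ inputs. One hopes that a comparable number of examples is enough to train it. Since the training problem is non-convex, it is not clear when an efficient algorithm can achieve this.

The question is usually studied through parameter recovery, in which the labels come from an unknown teacher network. One line of work \citep{brutzkus2017,du2018spurious,goel2018,dugoel2018} treats ReLU-type activations without aiming at sharp sample sizes. Another \citep{du2018many} finds the statistical rate for linear activations, with no algorithm. \citet{cao2019} connect the two: for monotone Lipschitz activations, their approximate gradient descent converges linearly to error
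\[
\tilde O\Big((1+|\kappa|\sqrt k)(1+\nu)\sqrt{(k+r)/n}\Big),\qquad \kappa=\EE_{z\sim N(0,1)}\sigma(z).
\]
This bound is sharp up to logarithms when $\kappa=0$ and $\nu$ is of constant order. It loses a factor $\sqrt k$ for ReLU, sigmoid and softplus, it stays positive for noiseless labels, and it does not cover non-monotone activations.

In this paper we ask (i) what the optimal error is, (ii) how many samples an efficient algorithm needs to attain it for an arbitrary activation, and (iii) whether the answer survives when the patches overlap. Our contributions are the following.
\begin{itemize}
\item For every non-constant Lipschitz activation, we give an algorithm that converges linearly to error $O(\nu\sqrt{(k+r)/n})$ with no logarithmic factor (Theorem~\ref{thm:main}). It computes its own initialization. If $\EE[\sigma(z)z]\ne0$, which includes all monotone activations, it needs only $O(k+r)$ samples. A matching minimax bound holds for every activation (Theorem~\ref{thm:minimax}).
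\item For the other activations the algorithm needs $\tilde O(N_\sigma^+)$ further samples, while low-degree tests fail below $N_\sigma$ samples up to logarithms (Theorem~\ref{thm:lowdeg}). Both quantities are given in \eqref{eq:N}. They coincide for all even activations, and their ratio is never more than $\sqrt r$.
\item \citet{cao2019} propose extending their theory to overlapping filters. We show that, in the low-degree model, the sample size $\tilde O(k+r)$ does not extend for any non-affine activation (Theorem~\ref{thm:overlap}).
\end{itemize}
Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Samples needed for error $\varepsilon$ with non-overlapping Gaussian patches, $\|v^*\|=1$, $\nu\le1$ and constant confidence. The first row concerns prediction error, and the second concerns directions with noiseless labels. Our rows omit an additive $\log\log(1/\varepsilon)$.}\label{tab}
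\medskip
\begin{tabular}{lccc}
\toprule
& Activation & Sample complexity & Efficient\\
\midrule
\citet{du2018many} & linear & $\tilde O((k+r)(1+\nu^2\varepsilon^{-2}))$ & --\\
\citet{oymak2018deep} & $\EE[\sigma(z)z]\neq0$ & $O((k+r)\varepsilon^{-2})$ & yes\\
\citet{cao2019} & monotone & $\tilde O((1+\kappa^2k)(k+r)\varepsilon^{-2})$ & yes\\
\textbf{This paper} & $\EE[\sigma(z)z]\neq0$ & $O((k+r)(1+\nu^2\varepsilon^{-2}))$ & yes\\
\textbf{This paper} & any Lipschitz & $O((k+r)(1+\nu^2\varepsilon^{-2}))+\tilde O(N^+_\sigma)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. The variable $z$ is standard normal, and $h_0,h_1,\ldots$ are the orthonormal Hermite polynomials. Scalar functions act entrywise. We write $a\land b=\min\{a,b\}$, and $\tilde O,\tilde\Omega$ suppress logarithms. Unless stated otherwise, the positive constants $C,c$ depend only on $\sigma$. They may change between lines.

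\section{Related Work}

Several papers on CNNs combine a moment estimate with local optimization. \citet{zhong2017} and \citet{zhang2021} do so for several filters with a fixed output layer, and \citet{oymak2018compact} proves local convergence. \citet{oymak2018deep} decompose a centered first-moment tensor. At depth two this is essentially our first step in the case $\EE[\sigma(z)z]\ne0$, and the importance of centering is their observation. Replacing the true gradient by a residual times a simpler feature goes back to GLMtron \citep{kakade2011} and Convotron \citep{goel2018}. Analyzing such an update by uniform concentration follows \citet{cao2019}.

For $k=1$ our model is a single-index model. Its difficulty is described by the information exponent \citep{dudeja2018,benarous2021} and, when labels may be transformed, by the generative exponent \citep{damian2024}. \citet{lee2024} use powers of the label as the transformation. Our general initializer adapts tensor unfolding \citep{montanari2014}, in the diagonal-free form of \citet{damian2025}. The sharp thresholds of \citet{damian2024,damian2025} concern a bounded number of indices, so they do not determine the dependence on $k$. \citet{arnaboldi2025} study SGD for a direction shared across tokens, without an unknown output layer. \citet{defilippis2026} relate statistical-to-computational gaps in noisy single-index models and committee machines to a noise sensitivity exponent of the activation. The weakening of label transformations by many summands, which we also meet, is a related effect, but their units do not share a filter.

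Our computational lower bounds use the low-degree framework \citep{hopkins2018}. Degree is counted in samples, as in \citet{brennan2021}, and we condition on a likely event, as in \citet{bandeira2022}.

\section{The One-hidden-layer Convolutional Neural Network}

An input is a matrix $X\in\RR^{k\times r}$ whose rows $x_1,\dots,x_k$, the patches, are independent $N(0,I_r)$ vectors. The network is
\[
f_{w,v}(X)=\sum_{j=1}^k v_j\,\sigma(w^\top x_j).
\]
We observe $n$ independent samples $(X_i,y_i)$ with $y_i=f_{w^*,v^*}(X_i)+\epsilon_i$. The noise is centered and independent of the input, and $\|\epsilon_i\|_{\psi_2}\le\nu$. As in \citet{cao2019}, $\|w^*\|=1$. We put $V=\|v^*\|>0$ and $\bar\nu=\nu/V$. The learner knows $\sigma$, but neither $V$ nor $\nu$.

\begin{assumption}\label{as}
$\sigma$ is $1$-Lipschitz and not constant.
\end{assumption}

This assumption is in force throughout. Other Lipschitz constants can be absorbed into $v^*$. Write $\bar\sigma=\sigma-\kappa$ and $\hat\sigma_m=\EE[\sigma(z)h_m(z)]$, and set $\sigma'=0$ where the derivative does not exist. Define
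\[
\psi(s)=\sum_{m\ge1}\hat\sigma_m^2s^m,\qquad \Delta=\psi(1)=\Var\sigma(z),\qquad \beta=\psi'(1)=\EE\sigma'(z)^2 .
\]
Then $0<\Delta\le\beta\le1$. For standard normals $z,z'$ that are jointly Gaussian with correlation $s$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\EE[\bar\sigma(z)\bar\sigma(z')]=\psi(s),\qquad \EE[\sigma'(z)\sigma'(z')]=\psi'(s).
\end{equation}

Let $\cS^*$ consist of $(w^*,v^*)$, together with $(-w^*,v^*)$ if $\bar\sigma$ is even and $(-w^*,-v^*)$ if $\bar\sigma$ is odd. Our goal is to recover a member of $\cS^*$.

\begin{remark}
The members of $\cS^*$ define the same function up to an additive constant. This constant can be zero, so the ambiguity cannot be removed in general. \citet{cao2019} fix the sign through their assumption on the initialization. For ReLU, softplus and GELU, $\cS^*=\{(w^*,v^*)\}$.
\end{remark}

\section{Centered Approximate Gradient Descent}

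\subsection{Algorithm Description}

The algorithm has three stages. It lists candidate filters, selects a starting point from the list, and refines it.

We first pair up the samples. From a pair $(X,y),(X',y')$ we form $Y=y-y'$. This cancels the mean $\kappa\mathbf 1^\top v^*$, which can be of order $V\sqrt k$. We form three blocks of $n_0=\lfloor n/6\rfloor$ pairs, and write $\hat\EE_1,\hat\EE_2,\hat\EE_3$ for the averages over them.

\medskip\noindent\textbf{Exponents.} For integers $p\ge1$ let
\[
\ell_p=\min\{m\ge1:\EE[\sigma(z)^ph_m(z)]\ne0\},\qquad
a_p=\begin{cases}p-1,&p\text{ even},\\ p-\frac12,&p\text{ odd}.\end{cases}
\]
Each $\ell_p$ is finite because $\sigma^p$ is not constant. Let $\cR=\{p:\ell_p<\ell_i\text{ for all }1\le i<p\}$. This set contains $1$ and has at most $\ell_1$ elements. Define
\begin{equation}\label{eq:N}
N_\sigma=\min_{p\in\cR}k^{a_p}r^{\ell_p/2},\qquad
N_\sigma^+=\min_{p\in\cR}\max\{k^{a_p}r^{\ell_p/2},\,k^{p-1}r\}.
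\end{equation}

\noindent\textbf{Moment matrices.} Fix $p\in\cR$ attaining $N_\sigma^+$, and put $\ell=\ell_p$. Let $H(x)$ be the Hermite tensor $(-1)^\ell(\ell!)^{-1/2}e^{\|x\|^2/2}\nabla^\ell e^{-\|x\|^2/2}$, unfolded into an $r\times r^{\ell-1}$ matrix. Set
\[
B=Y^p\,\Phi(X),\qquad
\Phi(X)=\begin{cases}[H(x_1),\dots,H(x_k)],&p\text{ odd},\\ k^{-1/2}\sum_jH(x_j),&p\text{ even}.\end{cases}
\]
Patch $j$ contributes to $\EE B$ in proportion to $(v_j^*)^p$. For even $p$ these weights have a common sign, so the patches can be pooled. For odd $p$ the signs are unknown, and keeping the patches apart costs the extra factor $\sqrt k$ in \eqref{eq:N}.

\medskip\noindent\textbf{The approximate gradient.} Given a starting point $(w^0,v^0)$, let $V_0=\|v^0\|$, $b^0=v^0/V_0$ and $P=I-w^0w^{0\top}$. We use coordinates $\theta=(u,b)$, with $u\perp w^0$ and $b\in\RR^k$, and set
\[
w(\theta)=u+\sqrt{1-\|u\|^2}\,w^0,\qquad v(\theta)=V_0b.
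\]
Let $\Theta$ be the closed ball of radius $\rho$ around $\theta^0=(0,b^0)$. Here $\rho\le1/4$ is the constant of Lemma~\ref{lem:contract}, which depends only on $\sigma$. Define
\begin{gather*}
F_\theta=f_{w(\theta),b}(X)-f_{w(\theta),b}(X'),\qquad
Z=\Big(\beta^{-1}\sum_jb_j^0\,\sigma'(w^{0\top}x_j)Px_j,\ \ \Delta^{-1}\bar\sigma(Xw^0)\Big),\\
g(\theta)=\hat\EE_3[(F_\theta-Y/V_0)Z].
\end{gather*}
The vector $Z$ is the gradient of the network at the starting point, centered and rescaled. As in the classical chord method, it is never updated. For this reason we need no continuity of $\sigma'$.

\begin{algorithm}[h]
\caption{Centered Approximate Gradient Descent}\label{alg}
\begin{algorithmic}
\REQUIRE Samples, confidence $\delta$, number of iterations $T$.
\IF{$\ell_1=1$}
\STATE $\cW=\{\pm\hat w\}$, where $\hat w$ is a top left singular vector of $\hat\EE_1[YX^\top]$.
\ELSE
\STATE Cut the first block into $2J$ groups of size $n_1=\lfloor n_0/(2J)\rfloor$, where $J=\lceil\log_2(4/\delta)\rceil$.
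\STATE Let $\bar B_1,\dots,\bar B_{2J}$ be the group averages of $B$.
\STATE $\cW=\{\pm\hat w_1,\dots,\pm\hat w_J\}$, where $\hat w_j$ is a top left singular vector of $\bar B_{2j-1}\bar B_{2j}^\top$.
\ENDIF
\STATE For $w\in\cW$ compute $\hat v(w)=\Delta^{-1}\hat\EE_2[Y\bar\sigma(Xw)]$.
\STATE Choose $w^0\in\cW$ maximizing $\|\hat v(w)\|$, and set $v^0=\hat v(w^0)$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $\theta^{t+1}$ be the Euclidean projection of $\theta^t-g(\theta^t)$ onto $\Theta$.
\ENDFOR
\ENSURE $(w^t,v^t)=(w(\theta^t),v(\theta^t))$ for $t\le T$.
\end{algorithmic}
\end{algorithm}

Each iteration costs $O(nkr)$ operations. For fixed $\sigma$ the initialization takes polynomial time.

\subsection{Convergence Analysis of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:main}
There are $C,c>0$ depending only on $\sigma$ with the following property. Let $\delta\in(0,1)$ and $d_\delta=k+r+\log(2/\delta)$. Suppose that
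\begin{equation}\label{eq:n1}
n\ge C(1+\bar\nu^2)\,d_\delta .
\end{equation}
If $\ell_1\ge2$, suppose also that
\begin{equation}\label{eq:n2}
n\ge C(1+\bar\nu)^{2p}N_\sigma^+(\log n)^C\log(2/\delta).
\end{equation}
Then with probability at least $1-\delta$ there is $(w^\circ,v^\circ)\in\cS^*$ such that, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|w^t-w^\circ\|+\frac{\|v^t-v^\circ\|}{V}\le 2^{-(t\land e^{cn})}+C\bar\nu\sqrt{\frac{d_\delta}{n}} .
\end{equation}
If $\cW$ is replaced by a suitable net of the sphere with $e^{O(r)}$ points, then \eqref{eq:n1} alone suffices for every $\sigma$.
\end{theorem}

\begin{remark}
A monotone $\sigma$ has $\hat\sigma_1=\EE\sigma'(z)\ne0$, so $\ell_1=1$. The same is true of GELU and SiLU. For these activations only \eqref{eq:n1} is needed. The main theorem of \citet{cao2019} requires $n\gtrsim(1+\kappa^2k)(k+r)\log(nk/\delta)$, with constants that deteriorate as the initial correlations $w^{*\top}w^0$ and $v^{*\top}v^0$ shrink. Theorem~\ref{thm:main} removes the factor $1+\kappa^2k$, the logarithm and the dependence on the initialization. For $\nu=0$ it reaches error $\varepsilon$ from $O(d_\delta+\log\log(1/\varepsilon))$ samples, where their bound needs $\varepsilon^{-2}(k+r)$ or more.
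\end{remark}

\begin{remark}
For $|z|$ and $\cos z$ we have $\cR=\{1\}$ and $\ell_1=2$, so $N_\sigma=N_\sigma^+=r\sqrt k$. The best power $p$ can also depend on the shape of the network. Take $\sigma(z)=\frac14\cos z-\frac1{16}e^{3/2}\cos2z$. The identity $\sqrt{(2m)!}\,\EE[\cos(az)h_{2m}(z)]=(-a^2)^me^{-a^2/2}$ gives $\ell_1=4$ and $\ell_2=2$, so $N_\sigma=N_\sigma^+=(r^2\sqrt k)\land(kr)$.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

In this subsection the noise is $N(0,\nu^2)$ with $\nu>0$. The first result shows that the statistical error in \eqref{eq:main} is optimal for every activation.

\begin{theorem}\label{thm:minimax}
Let $r\ge2$ and $V>0$. For every estimator $(\hat w,\hat v)$ there is a teacher with $\|v^*\|=V$ such that, with probability at least $1/7$,
\[
\min_\pm\|\hat w\pm w^*\|^2+V^{-2}\min_\pm\|\hat v\pm v^*\|^2\ge\frac1{32}\Big(1\land\frac{\bar\nu^2(k+r-2)}n\Big).
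\]
\end{theorem}

By the last sentence of Theorem~\ref{thm:main}, condition \eqref{eq:n2} can be needed only for computational reasons. To study it, we take a prior on teachers that all give the same marginal law of the label. Under $\PP$ we draw a teacher from the prior and then $n$ samples from it. Under $\QQ$ the inputs and labels have the same marginal laws but are independent. A learner that predicts better than a constant, by a fixed margin, distinguishes these laws with a few additional samples.

We condition both laws on the event $\max_i|y_i|\le\Lambda_n:=2\sqrt{(2+\nu^2)\log(2n)}$. For our priors it has probability at least $1-1/(2n)$. Define
\[
\Adv_D=\sup_T\frac{\EE_\PP T-\EE_\QQ T}{\sqrt{\Var_\QQ T}},
\]
where $T$ ranges over non-constant sums of square-integrable functions, each depending on at most $D$ samples. This includes all polynomials of degree $D$, even after transforming the labels. A small value of $\Adv_D$ for polylogarithmic $D$ is standard evidence of hardness. It is not a lower bound against all polynomial-time algorithms.

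\begin{theorem}\label{thm:lowdeg}
There is $c=c(\sigma,\nu)>0$ such that, for all $k\ge2$ and $r\geq 1$, some prior with $\|v^*\|=1$ has the following property. If $D\ge1$, $\varepsilon\le1/2$ and
\[
n\sqrt{\log(2n)}\,D^{(\ell_1-1)/2}\le c\,\varepsilon N_\sigma,
\]
then $\Adv_D^2\le2\varepsilon$.
\end{theorem}

\begin{remark}\label{rem:tight}
Fix the noise level and a small constant target error. If $\ell_1=1$, the sample complexity is $\Theta(k+r)$. If $\ell_p\ge2$ for all $p$, as for every even activation, then $N_\sigma^+=N_\sigma$. Our upper and lower bounds then meet at $k+r+N_\sigma$, up to logarithms. In the remaining case, $\ell_1\ge2$ but $\ell_p=1$ for some $p$. There we know only that $N_\sigma\le N^+_\sigma\le\sqrt r\,N_\sigma$, and we do not determine the recovery threshold. For the testing problem itself, $O(N_\sigma)$ samples suffice for every activation (Appendix~\ref{app:cand}).
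\end{remark}

Finally, consider a convolution with even $r$ and stride $r/2$. The input now consists of independent vectors $\xi_1,\dots,\xi_{k+1}\sim N(0,I_{r/2})$, and the patches are $x_j=(\xi_j,\xi_{j+1})$.

\begin{theorem}\label{thm:overlap}
In this overlapping model, let $\sigma$ be non-affine, let $k\ge3$, and put
\[
N_{\rm ov}=\sqrt{kr}\,\big(r^{3/8}\land k^{3/10}\big).
\]
There is a prior with $\|w^*\|=\|v^*\|=1$ and $\Var f_{w^*,v^*}(X)\ge\frac34(\Delta-\hat\sigma_1^2)>0$ for which the conclusion of Theorem~\ref{thm:lowdeg} holds with $(\ell_1,N_\sigma)$ replaced by $(2,N_{\rm ov})$. An exhaustive search solves the same testing problem with $O(k+r)$ samples.
\end{theorem}

For $k=r$ we have $N_{\rm ov}=k^{13/10}$. The hard teacher is a difference filter followed by slowly varying output weights. The linear parts of neighboring units then nearly cancel.

\section{Proof of the Main Theory}\label{sec:proof}

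The proof of Theorem~\ref{thm:main} has three parts: (i) the starting point lies within a small constant distance of $\cS^*$, (ii) the population update is a contraction there, and (iii) the sampling error of the update shrinks with the distance to the target. The lemmas are proved in Appendix~\ref{app:upper}. The first two give part (i).

\begin{lemma}\label{lem:cand}
Let $\gamma\in(0,1)$. If the hypotheses of Theorem~\ref{thm:main} hold with a large enough $C=C(\sigma,\gamma)$, then with probability at least $1-\delta/4$ some $w\in\cW$ satisfies $\|w-w^*\|\le\gamma$.
\end{lemma}

\begin{lemma}\label{lem:select}
For each $\rho\in(0,1/4]$ there are $\gamma,C$, depending only on $\sigma$ and $\rho$, with the following property. Let $\cW$ be a fixed finite set of unit vectors, one of which is within $\gamma$ of $w^*$. Let $n\ge C(1+\bar\nu^2)(k+\log(2|\cW|/\delta))$. Then with probability at least $1-\delta/4$ some $(w^\circ,v^\circ)\in\cS^*$ satisfies
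\[
\|w^0-w^\circ\|\le\rho/4,\qquad\|v^0-v^\circ\|\le\rho V/4 .
\]
\end{lemma}

For parts (ii) and (iii) we condition on the first two blocks, so that $(w^0,v^0)$ is fixed. Let $G(\theta)=\EE[F_\theta Z]$ and $W(\theta)=\hat\EE_3[F_\theta Z]-G(\theta)$.

\begin{claim}\label{cl:pop}
With $s=\sqrt{1-\|u\|^2}$, we have $G(u,b)=\big(\beta^{-1}\langle b,b^0\rangle\psi'(s)u,\ \Delta^{-1}\psi(s)b\big)$.
\end{claim}

\begin{lemma}\label{lem:contract}
There is $\rho\in(0,1/4]$, depending only on $\sigma$, such that for all $\theta,\tilde\theta\in\Theta$,
\[
\|G(\theta)-G(\tilde\theta)-(\theta-\tilde\theta)\|\le\tfrac14\|\theta-\tilde\theta\| .
\]
\end{lemma}

A bound on $\sup_\theta\|W(\theta)\|$ would leave an error that does not vanish with $\nu$. We bound the increments of $W$ instead, and treat the noise separately.

\begin{lemma}\label{lem:unif}
Fix $\theta^\circ\in\Theta$ and let $n\ge Cd_\delta$. There is a deterministic $M\ge e^{cn}$ such that, with probability at least $1-\delta/2$,
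\begin{align}
\|W(\theta)-W(\theta^\circ)\|&\le\tfrac14\|\theta-\theta^\circ\|+\tfrac18\,2^{-M}\quad\text{for all }\theta\in\Theta,\label{eq:incr}\\
\|\hat\EE_3[(\epsilon-\epsilon')Z]\|&\le C\nu\sqrt{d_\delta/n}.\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\rho$ by Lemma~\ref{lem:contract}, then $\gamma$ by Lemma~\ref{lem:select}, and then $C$. By Lemma~\ref{lem:cand} and the independence of the blocks, the conclusion of Lemma~\ref{lem:select} holds with probability at least $1-\delta/2$. If $\cW$ is a $\gamma$-net with at most $(3/\gamma)^r$ points, Lemma~\ref{lem:select} applies directly under \eqref{eq:n1}.

On this event $|V_0/V-1|\le1/16$ and $w^{0\top}w^\circ>0$. Hence $\theta^\circ=(Pw^\circ,v^\circ/V_0)$ lies in $\Theta$, and $(w(\theta^\circ),v(\theta^\circ))=(w^\circ,v^\circ)$. Additive constants cancel in $Y$, so $Y=V_0F_{\theta^\circ}+\epsilon-\epsilon'$. It follows that
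\[
g(\theta)=[G(\theta)-G(\theta^\circ)]+[W(\theta)-W(\theta^\circ)]-V_0^{-1}\hat\EE_3[(\epsilon-\epsilon')Z].
\]
Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Outside a further event of probability $\delta/2$, Lemmas~\ref{lem:contract} and~\ref{lem:unif} therefore give, for all $t$,
\[
\|\theta^{t+1}-\theta^\circ\|\le\tfrac12\|\theta^t-\theta^\circ\|+\tfrac18\,2^{-M}+\eta,\qquad\eta=C\bar\nu\sqrt{d_\delta/n}.
\]
Thus $\|\theta^t-\theta^\circ\|\le\frac14(2^{-t}+2^{-M})+2\eta$. The map $u\mapsto w(\theta)$ is $(4/\sqrt{15})$-Lipschitz on $\|u\|\le1/4$. So the left side of \eqref{eq:main} is at most $2\|\theta^t-\theta^\circ\|$, and the theorem follows.
\end{proof}

\section{Conclusions and Future Work}

Both layers of a non-overlapping CNN can be recovered at the minimax rate, with linear convergence, for every non-constant Lipschitz activation. When $\EE[\sigma(z)z]\ne0$, the number of samples need only be proportional to the number of parameters. Even activations, and overlapping patches, can force low-degree methods to use polynomially more. Two thresholds remain open: that for recovery in the last case of Remark~\ref{rem:tight}, and that for overlapping patches, where we do not claim that $N_{\rm ov}$ is sharp.

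\appendix

\section{Proofs of Results in Section~\ref{sec:proof}}\label{app:upper}

Independent centered variables satisfy $\|\sum_jA_j\|_{\psi_2}^2\le C\sum_j\|A_j\|_{\psi_2}^2$ \citep[Lemma~5.9]{vershynin2010}. In particular, for unit $w$,
\begin{equation}\label{eq:subg}
\|v^\top\bar\sigma(Xw)\|_{\psi_2}\le C\|v\|,\qquad\|Y\|_{\psi_2}\le C(V+\nu).
\end{equation}
Put $\zeta(x)=\sqrt{x/n_0}+x/n_0$. We use two concentration inequalities.

\begin{lemma}\label{lem:bern}
Let $(A_i,Z_i)\in\RR\times\RR^{d_1\times d_2}$, $i\le n_0$, be independent. Suppose that $\|A_i\|_{\psi_2}\le a$ and $\|e^\top Z_ie'\|_{\psi_2}\le a'$ for all unit $e,e'$. Then with probability at least $1-e^{-x}$,
\[
\Big\|\frac1{n_0}\sum_i(A_iZ_i-\EE[A_iZ_i])\Big\|\le Caa'\zeta(d_1+d_2+x).
\]
\end{lemma}
\begin{proof}
Each $A_i\,e^\top Z_ie'$ has sub-exponential norm at most $Caa'$. Apply Bernstein's inequality \citep[Proposition~5.16]{vershynin2010} to the at most $9^{d_1+d_2}$ pairs from $1/4$-nets of the two spheres. The spectral norm is at most twice the maximum over these pairs.
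\end{proof}

\begin{lemma}[{\citealp[Theorem~I]{tropp2015}}]\label{lem:tropp}
Let $S_i$ be independent centered $d_1\times d_2$ random matrices, and let $C_d=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
\[
\Big(\EE\Big\|\sum_iS_i\Big\|^2\Big)^{1/2}\le
\Big(C_d\max\Big\{\Big\|\sum_i\EE S_iS_i^\top\Big\|,\Big\|\sum_i\EE S_i^\top S_i\Big\|\Big\}\Big)^{1/2}
+C_d\big(\EE\max_i\|S_i\|^2\big)^{1/2}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cand}}\label{app:cand}

We begin with a perturbation bound. Suppose that $\|A-\lambda w^*a^\top\|\le\varepsilon|\lambda|$, with $a$ a unit vector, $\lambda\neq0$ and $\varepsilon\le1/2$. A top singular pair of $A$ satisfies $\|A\|\hat w=A\hat a$, and $\|A\|\ge|\lambda|/2$. So the component of $\hat w$ orthogonal to $w^*$ has norm at most $2\varepsilon$, and
\begin{equation}\label{eq:pert}
\min_\pm\|\hat w\pm w^*\|\le3\varepsilon .
\end{equation}
If $\ell_1=1$, then $\EE[YX^\top]=\hat\sigma_1w^*v^{*\top}$. By \eqref{eq:subg} and Lemma~\ref{lem:bern}, the empirical average deviates from it by at most $C(V+\nu)\zeta(d_\delta)$ with probability $1-\delta/4$. The lemma follows from \eqref{eq:n1} and \eqref{eq:pert}.

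Now let $\ell_1\ge2$. Rescaling the labels does not change the singular vectors, so assume $V=1$. The matrix $B$ is $r\times K$, with $K=kr^{\ell-1}$ for odd $p$ and $K=r^{\ell-1}$ for even $p$. In both cases $k^{p-1}\sqrt{rK}=k^{a_p}r^{\ell/2}$. We use the standard identities
\[
\EE H(x)=0,\qquad\EE\langle A,H(x)\rangle^2\le\|A\|_F^2,\qquad\EE[\phi(w^\top x)H(x)]=\EE[\phi(z)h_\ell(z)]\,w\,(w^{\otimes(\ell-1)})^\top,
\]
valid for unit $w$ and square-integrable $\phi$.

\medskip\noindent\textbf{The mean of $B$.} Write $Y=v_j^*\sigma(w^{*\top}x_j)+R_j$, where $R_j$ is independent of $x_j$, and expand $Y^p$. Since $p\in\cR$, we have $\EE[\sigma^ih_\ell]=0$ for $0\le i<p$. Only the top power survives:
\[
\EE[Y^pH(x_j)]=(v_j^*)^p\,\EE[\sigma^ph_\ell]\;w^*(w^{*\otimes(\ell-1)})^\top .
\]
By convexity, $\sum_j(v_j^*)^{2p}\ge k^{1-p}$, and $k^{-1/2}\sum_j(v_j^*)^p\ge k^{(1-p)/2}$ for even $p$. Hence
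\begin{equation}\label{eq:signal}
\EE B=\lambda w^*a^\top\quad\text{with }\|a\|=1\text{ and }\lambda^2\ge ck^{1-p}.
\end{equation}

\noindent\textbf{The fluctuations of $B$.} For a fixed matrix $A$, the variable $\langle A,\Phi(X)\rangle$ is a Gaussian polynomial of degree $\ell$ with second moment at most $\|A\|_F^2$. By hypercontractivity, its $L^{2q}$ norm is at most $(2q)^{\ell/2}\|A\|_F$. Let $\tilde B=B-\EE B$ and $L_0=C(1+\bar\nu)^p$. The Cauchy--Schwarz inequality and \eqref{eq:subg} give
\begin{equation}\label{eq:mom}
\|\langle A,\tilde B\rangle\|_{L^q}\le L_0\,q^{(p+\ell)/2}\|A\|_F\qquad(q\ge2).
\end{equation}
Let $Q$ be a fixed matrix with $K$ rows and at most $K+r$ columns. Apply \eqref{eq:mom} entry by entry, together with Minkowski's inequality. For unit $e,e'$ this gives
\begin{gather*}
\EE\|e^\top\tilde BQ\|^2\le CL_0^2\|Q\|_F^2,\qquad\EE\|\tilde BQe'\|^2\le CL_0^2r\|Q\|^2,\\
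\big(\EE\|\tilde BQ\|_F^q\big)^{2/q}\le L_0^2q^{p+\ell}r\|Q\|_F^2 .
\end{gather*}
With $q=2+\log n_1$, the last bound yields $\EE\max_{i\le n_1}\|\tilde B_iQ\|^2\le CL_0^2(\log n)^{p+\ell}r\|Q\|_F^2$. Our hypotheses give $n_1\ge r$ and $\log(K+2r)\le C\log n$. Therefore Lemma~\ref{lem:tropp} shows that $E_j=\bar B_j-\EE B$ satisfies
\begin{equation}\label{eq:EQ}
\EE\|E_jQ\|^2\le\frac\Gamma{n_1}\big(\|Q\|_F^2+r\|Q\|^2\big),\qquad\Gamma=CL_0^2(\log n)^{p+\ell+2}.
\end{equation}

\noindent\textbf{The product of two averages.} Taking $Q=a$ gives $\EE\|E_ja\|^2\le2\Gamma r/n_1$. Taking $Q=I_K$ gives $\EE\|E_2\|^2\le\Gamma(K+r)/n_1$. Next, condition on $E_2$, take $Q=E_2^\top$, and use $\|E_2\|_F^2\le r\|E_2\|^2$. This gives $\EE\|E_1E_2^\top\|^2\le2\Gamma^2r(K+r)/n_1^2$. Since
\[
\bar B_1\bar B_2^\top-\lambda^2w^*w^{*\top}=\lambda w^*(E_2a)^\top+\lambda(E_1a)w^{*\top}+E_1E_2^\top,
\]
the expected norm of the left side is at most $\lambda^2(3\sqrt\iota+2\iota)$, where by \eqref{eq:signal}
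\[
\iota=\frac{\Gamma(\sqrt{rK}+r)}{\lambda^2n_1}\le\frac{C\Gamma N_\sigma^+}{n_1}.
\]
Condition \eqref{eq:n2} makes this expectation at most $\gamma\lambda^2/6$. By Markov's inequality and \eqref{eq:pert}, one of $\pm\hat w_1$ is within $\gamma$ of $w^*$ with probability at least $1/2$. The $J$ trials are independent and $2^{-J}\le\delta/4$. \qed

\medskip
The same estimates give the test mentioned in Remark~\ref{rem:tight}. Choose $p$ attaining $N_\sigma$, split all the pairs into two groups, and threshold $\langle\bar B_1,\bar B_2\rangle$. Before conditioning on the labels, its mean is $0$ under $\QQ$ and $\lambda^2\geq ck^{1-p}$ under a teacher. By \eqref{eq:mom} its variance is at most $C(\lambda^2/n+rK/n^2)$, where $C$ also depends on $\nu$. Chebyshev's inequality then applies once $n\ge CN_\sigma$. The conditioning at most doubles the error probabilities.

\subsection{Proof of Lemma~\ref{lem:select}}

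Let $\phi=\psi/\Delta$, a convex combination of the monomials $s^m$ with $m\ge1$. On $[-1,1]$ it is $\Delta^{-1}$-Lipschitz and satisfies $|\phi(s)|\le|s|$. Moreover $\phi(-1)=1$ if $\bar\sigma$ is even, $\phi(-1)=-1$ if $\bar\sigma$ is odd, and $|\phi(-1)|<1$ otherwise.

By \eqref{eq:mehler}, $\EE\hat v(w)=\phi(w^\top w^*)v^*$. Let $\gamma\le\Delta/4$. By Lemma~\ref{lem:bern} and a union bound, with probability at least $1-\delta/4$ we have $\|\hat v(w)-\EE\hat v(w)\|\le\gamma V$ for all $w\in\cW$.

The good candidate has $\phi(w^\top w^*)\ge1-\gamma^2/(2\Delta)\ge1-\gamma$. So $s_0=w^{0\top}w^*$ satisfies $|s_0|\ge|\phi(s_0)|\ge1-3\gamma$. If $\varsigma$ is the sign of $s_0$, then $|\phi(s_0)-\phi(\varsigma)|\le3\gamma/\Delta$. When $\bar\sigma$ is neither even nor odd, a small enough $\gamma$ forces $\varsigma=1$. In every case $(w^\circ,v^\circ)=(\varsigma w^*,\phi(\varsigma)v^*)$ belongs to $\cS^*$, and
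\[
\|w^0-w^\circ\|\le\sqrt{6\gamma},\qquad\|v^0-v^\circ\|\le(\gamma+3\gamma/\Delta)V .
\]
Taking $\gamma$ small proves the lemma. \qed

\subsection{Proof of Claim~\ref{cl:pop}}

The vector $Z$ is a sum of centered functions of single patches of $X$. So $X'$, the constant $\kappa$ and the products involving two different patches contribute nothing to $G$. Write $w=w(\theta)$. The second component of $G$ follows from \eqref{eq:mehler}, since $w^\top w^0=s$.

For the first component, condition on $z=w^{0\top}x$, so that $w^\top x=sz+u^\top Px$. Gaussian integration by parts in $Px$ gives
\[
\EE[\bar\sigma(w^\top x)\sigma'(z)Px]=\EE[\sigma'(w^\top x)\sigma'(z)]\,u=\psi'(s)u .
\]
Multiply by $\beta^{-1}b_jb_j^0$ and sum over $j$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

At a point with $u\ne0$, the derivative of $G$ in a unit direction $(\dot u,\dot b)$ has the components
\[
\beta^{-1}\Big[\langle\dot b,b^0\rangle\psi'(s)u+\langle b,b^0\rangle\Big(\psi'(s)\dot u-\psi''(s)\frac{u^\top\dot u}su\Big)\Big],\qquad
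\Delta^{-1}\Big[\psi(s)\dot b-\psi'(s)\frac{u^\top\dot u}sb\Big].
\]
On $\Theta$ we have $\|u\|\le\rho$, $\|b-b^0\|\le\rho$, $\|u\|^2\le2(1-s)$ and $\Delta-\psi(s)\le1-s\le\rho$. So the Jacobian satisfies
\[
\|\nabla G-I\|\le C\big[\rho+(\beta-\psi'(s))+(1-s)\psi''(s)\big].
\]
As $s\uparrow1$, we have $\psi'(s)\to\beta$. Also
\[
(1-s)\psi''(s)=\sum_{m\ge2}m\hat\sigma_m^2\cdot(m-1)s^{m-2}(1-s)\longrightarrow0
\]
by dominated convergence, because $(m-1)s^{m-2}(1-s)\le1$ and $\sum_mm\hat\sigma_m^2\le1$. Hence $\|\nabla G-I\|\le1/4$ for some $\rho$ that depends only on $\sigma$.

On the segment from $\tilde\theta$ to $\theta$, the coordinate $u$ vanishes either at most once or identically. In the first case we integrate the Jacobian bound, using the continuity of $G$. In the second case $G$ is the identity on the segment. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}

Since $|\sigma'|\le1$ and $\|b^0\|=1$, the independence of the patches gives $\|e^\top Z\|_{\psi_2}\le C$ for unit $e$. So \eqref{eq:noise} holds with probability $1-\delta/4$ by Lemma~\ref{lem:bern}.

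The difference $F_\theta-F_{\tilde\theta}$ is a sum over $j$ of independent centered terms. The $j$th term has $\psi_2$ norm at most $C(|b_j-\tilde b_j|+|\tilde b_j|\,\|u-\tilde u\|)$. Thus $\|F_\theta-F_{\tilde\theta}\|_{\psi_2}\le C\|\theta-\tilde\theta\|$. Put $d=k+r$. For each fixed pair, Lemma~\ref{lem:bern} gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:pair}
\|W(\theta)-W(\tilde\theta)\|\le C\|\theta-\tilde\theta\|\,\zeta(d+x).
\end{equation}

Fix $R>0$ and let $\Theta_R=\{\theta\in\Theta:\|\theta-\theta^\circ\|\le R\}$. Let $\cN_0=\{\theta^\circ\}$. For $i\geq1$, let $\cN_i\subset\Theta_R$ be a $2^{-i}R$-net with at most $(3\cdot2^i)^d$ points. Apply \eqref{eq:pair}, with $x+4id$ in place of $x$, to the at most $e^{3id}$ pairs in $\cN_i\times\cN_{i-1}$, for every $i\ge1$. The total failure probability is at most $e^{-x}$. Successive net approximations of a point differ by at most $3\cdot2^{-i}R$, and $W$ is continuous. Telescoping gives
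\[
\sup_{\theta\in\Theta_R}\|W(\theta)-W(\theta^\circ)\|\le CR\sum_{i\ge1}2^{-i}\zeta(5id+x)\le CR\,\zeta(d+x).
\]

Take $x=c_1n_0$ with a small constant $c_1$. Then the right side is at most $R/8$ when $n\ge Cd$. Use this for $R=1,2^{-1},\dots,2^{-M}$, where $M=\lceil e^{c_1n_0/2}\rceil$. The failure probability is at most $(M+1)e^{-c_1n_0}\le3e^{-c_1n_0/2}\le\delta/4$. For $\theta\in\Theta$, the smallest of these radii with $\theta\in\Theta_R$ gives \eqref{eq:incr}. \qed

\section{Proofs of Results in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use Assouad's method. Let $d=k+r-2$ and $\eta=\frac12(d^{-1/2}\land\bar\nu n^{-1/2})$. Let $e_0=\mathbf 1/\sqrt k,e_1,\dots,e_{k-1}$ be an orthonormal basis of $\RR^k$. For sign vectors $s\in\{\pm1\}^{r-1}$ and $s'\in\{\pm1\}^{k-1}$, put
\[
w=\big(\eta s,\sqrt{1-(r-1)\eta^2}\big),\qquad v=V\Big(\sqrt{1-(k-1)\eta^2}\,e_0+\eta\sum_js_j'e_j\Big).
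\]
All these networks have the same mean. Changing one sign therefore changes $f_{w,v}$ by at most $2\eta V$ in $L^2$. The Kullback--Leibler divergence between the two data laws is at most $2n\eta^2V^2/\nu^2\le1/2$, so their total variation distance is at most $1/2$. Under uniform signs, any guess of a given sign is wrong with probability at least $1/4$. Hence at least $d/8$ guesses are wrong with probability at least $1/7$.

The loss is unchanged if we flip $\hat w$ or $\hat v$, so assume $\hat w_r\ge0$ and $e_0^\top\hat v\ge0$. Then $\|\hat w+w\|^2$ and $V^{-2}\|\hat v+v\|^2$ are both at least $3/4\ge\eta^2d$. Guess each sign from the corresponding coordinate of the estimate. The loss is then at least $\eta^2$ times the number of wrong guesses, and $\eta^2d/8$ is the stated bound. \qed

\subsection{A Covariance Bound}

Theorems~\ref{thm:lowdeg} and~\ref{thm:overlap} use the same construction. From now on, constants may also depend on $\nu$.

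Let the input consist of independent vectors $\xi_i\sim N(0,I_{r'})$. Draw $u$ uniformly from the unit sphere of $\RR^{r'}$, and draw independent uniform signs $s_1,\dots,s_{k_0}$. From the sequence $g=(u^\top\xi_i)_i$ take $2k_0$ disjoint consecutive segments $g^{(1)},\dots,g^{(2k_0)}$ of length $L$. For a $\sqrt2$-Lipschitz function $\Psi:\RR^L\to\RR$, the teacher outputs
\begin{equation}\label{eq:S}
S=k_0^{-1/2}\sum_{j=1}^{k_0}s_jU_j,\qquad U_j=\frac{\Psi(g^{(2j-1)})-\Psi(g^{(2j)})}{\sqrt2}.
\end{equation}
The $U_j$ are independent and symmetric, so the law of $S$ does not depend on $(u,s)$. By Gaussian concentration, $U_j$ and $S$ are sub-Gaussian with variance proxy $2$. In particular $|y|>\Lambda_n$ has probability at most $1/(2n^2)$. Let $\varphi$ be the $N(0,\nu^2)$ density, and let $\mu(y)=\EE\varphi(y-S)$ be the density of a label.

Fix a second parameter $(u',s')$, and define $g',U_j',S'$ from it on the same input. Put $\tau=u^\top u'$ and $\Sigma=\sum_js_js_j'$. For a function $F$ of a standard Gaussian vector, let $F_m$ be its Hermite component of degree $m$, and set $[F]^2=\sum_{m\ge1}|\tau|^m\|F_m\|_{L^2}^2$. By Mehler's formula and the Cauchy--Schwarz inequality,
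\begin{equation}\label{eq:semi}
|\Cov(F(g),F'(g'))|\le[F]\,[F'].
\end{equation}
Let $m_p$ be the least positive degree that occurs in the Hermite expansion of any of $\Psi,\dots,\Psi^p$, and let $m_\infty=\min_pm_p$.

\begin{lemma}\label{lem:cov}
For $y\in\RR$, let $\mathcal C(y)=\Cov(\varphi(y-S),\varphi(y-S'))$, where the covariance is over the input.
\begin{itemize}
\item[(a)] We always have $|\mathcal C(y)|\le\varphi(0)\mu(y)|\tau|^{m_\infty}$.
\item[(b)] Suppose that $\chi:=\sqrt{8/(k_0\nu^2)}\le1/2$. Put $\omega_1=\chi[\Psi]$ and $\omega_p=\chi^p|\tau|^{m_p/2}$ for $p\ge2$. Then
\[
|\mathcal C(y)|\le C\mu(y)\Big[|\Sigma|\Big(\sum_{p\ge1}\omega_p\Big)^2+k_0\Big(\sum_{p\text{ even}}\omega_p\Big)^2\Big],
\]
where $C$ depends only on $\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
The segments are independent. So a polynomial of degree at most $p$ in the variables $\Psi(g^{(i)})$ has no Hermite component of degree $1,\dots,m_p-1$. We use this in both parts.

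\medskip\noindent\textbf{Proof of (a).} No power of $S$ has a component of degree $1,\dots,m_\infty-1$. The same holds for $e^{\mathrm i\lambda S}$, whose Taylor series converges in $L^2$, and hence for $\varphi(y-S)$ by Fourier inversion. Now use \eqref{eq:semi} and $\EE\varphi(y-S)^2\le\varphi(0)\mu(y)$.

\medskip\noindent\textbf{Proof of (b).} Partition $\{1,\dots,k_0\}$ into $|\Sigma|$ singletons and $(k_0-|\Sigma|)/2$ pairs, so that the two values of $s_js_j'$ within each pair are opposite. For a part $I$, let
\[
A=k_0^{-1/2}\sum_{j\in I}s_jU_j,\qquad A'=k_0^{-1/2}\sum_{j\in I}s_j'U_j'.
\]
Exchanging the two segments of $U_j$ shows that $(U_j,U_j')$ and $(-U_j,-U_j')$ have the same law. If $I$ is a pair, $\sqrt{k_0}(A,A')$ therefore has the law of $(U_1+U_2,U_1'-U_2')$. Exchanging the indices $1$ and $2$ shows that this law is also invariant under changing the sign of one coordinate only. Thus
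\begin{equation}\label{eq:parity}
\text{if $I$ is a pair, then }\Cov(A^p,A'^q)=0\text{ unless $p$ and $q$ are both even.}
\end{equation}

Replace the summands $A'$ of $S'$ by independent copies, one part at a time, as in Lindeberg's method. This writes $\mathcal C(y)$ as a sum, over the parts, of terms
\begin{equation}\label{eq:hybrid}
\EE\,\Cov\big(\varphi(y-R-A),\varphi(y-R'-A')\mid R,R'\big).
\end{equation}
Here $(R,R')$ is independent of $(A,A')$, and each of $R+A$ and $R'+A'$ has the law of $S$.

We expand both functions in powers of $A$ and $A'$. Cram\'er's inequality states that $|h_p(x)|\le1.09\,e^{x^2/4}$ for all $p$ and $x$ \citep[22.14.17]{abramowitz1964}. It gives
\[
|\varphi^{(p)}(x)|\le1.09\,\nu^{-p}\sqrt{p!\,\varphi(0)\varphi(x)} .
\]
Since $A$ has variance proxy $4/k_0$, we have $\EE A^{2p}\le2\,p!\,(8/k_0)^p$. So the $p$th Taylor term has $L^2$ norm at most $C\chi^p$, and the series converges in $L^2$. Moreover $[A]^2\le2[\Psi]^2/k_0$ and $[A^p]\le|\tau|^{m_p/2}\|A^p\|_{L^2}$. Hence $[A^p]\le\sqrt{2\,p!}\,\nu^p\omega_p$ for all $p\ge1$, and likewise for $A'$. By \eqref{eq:semi}, the $(p,q)$ term of the conditional covariance satisfies
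\[
\frac{|\varphi^{(p)}(y-R)\varphi^{(q)}(y-R')|}{p!\,q!}\,|\Cov(A^p,A'^q)|\le C\sqrt{\varphi(y-R)\varphi(y-R')}\;\omega_p\omega_q .
\]

Finally, Jensen's inequality gives, for every $x$,
\[
\EE\varphi(x-A)=\varphi(x)\,\EE e^{xA/\nu^2-A^2/(2\nu^2)}\ge\varphi(x)e^{-\EE A^2/(2\nu^2)}\ge e^{-1/16}\varphi(x).
\]
So $\EE\varphi(y-R)\le e^{1/16}\mu(y)$, and the same holds for $R'$. By the Cauchy--Schwarz inequality, \eqref{eq:hybrid} is at most $C\mu(y)(\sum_p\omega_p)^2$ in absolute value. For a pair, \eqref{eq:parity} restricts the sum to even $p$. Adding over the parts proves (b).
\end{proof}

\begin{lemma}\label{lem:adv}
Suppose that, for some $\ell\ge1$ and $N>0$, and for all $y$ and all pairs of parameters,
\begin{equation}\label{eq:target}
|\mathcal C(y)|\le\frac{C\mu(y)}N\Big(1+\frac{|\Sigma|}{\sqrt{k_0}}\Big)\big(1+\sqrt{r'}|\tau|\big)^\ell .
\end{equation}
Then $\Adv_D^2\le\sum_{i=1}^D\big(C'n\sqrt{\log(2n)}\,D^{(\ell-1)/2}/N\big)^i$, where $C'$ depends only on $C$, $\ell$ and $\nu$.
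\end{lemma}

\begin{proof}
The label law does not depend on $\vartheta=(u,s)$. So conditioning on $\max_i|y_i|\le\Lambda_n$ preserves both the prior and the independence of the samples given $\vartheta$. The likelihood ratio of one sample is the bounded function $\mathcal L_\vartheta=\varphi(y-S)/\mu(y)$. We have
\[
\frac{d\PP}{d\QQ}=\sum_{I\subseteq\{1,\dots,n\}}\EE_\vartheta\prod_{i\in I}\big(\mathcal L_\vartheta(X_i,y_i)-1\big).
\]
The summands are orthogonal under $\QQ$, and those with $|I|>D$ are orthogonal to every admissible $T$. Hence $\Adv_D^2\le\sum_{i=1}^D\binom ni\EE_{\vartheta,\vartheta'}\mathcal K^i$, where $\vartheta,\vartheta'$ are independent and
\[
\mathcal K=\EE_\QQ[(\mathcal L_\vartheta-1)(\mathcal L_{\vartheta'}-1)]=\Big(\int_{-\Lambda_n}^{\Lambda_n}\mu(y)\,dy\Big)^{-1}\int_{-\Lambda_n}^{\Lambda_n}\frac{\mathcal C(y)}{\mu(y)}\,dy .
\]
The first factor is at most $2$. Under the prior, $\Sigma/\sqrt{k_0}$ and $\sqrt{r'}\tau$ are independent, and their $\psi_2$ norms are bounded by an absolute constant. So $\EE|\mathcal K|^i\le(C'\Lambda_n\,i^{(\ell+1)/2}/N)^i$. The bound $\binom ni\le(en/i)^i$ completes the proof.
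\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

In \eqref{eq:S} take $\xi_j=x_j$, $r'=r$, $L=1$, $\Psi=\sigma$ and $k_0=\lfloor k/2\rfloor$. This is the teacher with $w^*=u$ and $v^*_{2j-1}=-v^*_{2j}=s_j/\sqrt{2k_0}$, and with $v_k^*=0$ if $k$ is odd. We claim that
\begin{equation}\label{eq:records}
|\mathcal C(y)|\le C\mu(y)\Big(1+\frac{|\Sigma|}{\sqrt{k_0}}\Big)\sum_{p\in\cR}k^{-a_p}|\tau|^{\ell_p}.
\end{equation}
If $\chi>1/2$, then $k\le C$. Since $m_\infty=\ell_p$ for the largest $p\in\cR$, the claim follows from Lemma~\ref{lem:cov}(a).

Let $\chi\le1/2$. Since $\Delta\le1$, we have $\omega_q\le\chi^q|\tau|^{m_q/2}$ for all $q\ge1$. Also $m_q=\ell_p$, where $p$ is the largest element of $\cR$ with $p\le q$. Let $\bar p$ be the least even integer with $\bar p\ge p$. Summing geometric series, and using $\chi^2\le C/k$ and $|\cR|\le\ell_1$, we get
\[
\Big(\sum_q\omega_q\Big)^2\le C\sum_{p\in\cR}k^{-p}|\tau|^{\ell_p},\qquad
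\Big(\sum_{q\text{ even}}\omega_q\Big)^2\le C\sum_{p\in\cR}k^{-\bar p}|\tau|^{\ell_p}.
\]
For every $p$ we have $k^{1/2-p}\le k^{-a_p}$ and $k^{1-\bar p}\le k^{-a_p}$. So Lemma~\ref{lem:cov}(b) gives \eqref{eq:records}.

For $p\in\cR$ we have $|\tau|^{\ell_p}\le r^{-\ell_p/2}(1+\sqrt r|\tau|)^{\ell_1}$. Thus \eqref{eq:target} holds with $\ell=\ell_1$ and $N=N_\sigma$. For small enough $c$, Lemma~\ref{lem:adv} gives $\Adv_D^2\le\sum_{i\ge1}\varepsilon^i\le2\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

Take $r'=r/2$, $L=2\lfloor r^{1/4}\land k^{1/5}\rfloor$ and $k_0=\lfloor(k+1)/(2L)\rfloor$. Since $k\ge3$, we have $k_0\ge1$, and hence $k_0\ge k/(4L)$. Put
\[
\Psi(g_1,\dots,g_L)=\sum_{j=1}^{L-1}\alpha_j\,\sigma\Big(\frac{g_j-g_{j+1}}{\sqrt2}\Big),\qquad\alpha_j=\sqrt{2/L}\,\sin(\pi j/L).
\]
Then $\sum_j\alpha_j^2=1$ and $\sum_j\alpha_j\alpha_{j+1}=\cos(\pi/L)$, and $\Psi$ is $\sqrt2$-Lipschitz. The function \eqref{eq:S} is an overlapping CNN with filter $w^*=(u,-u)/\sqrt2$. Patches inside a segment have weights $\pm\alpha_j/\sqrt{2k_0}$, and all other patches have weight zero. So $\|v^*\|=1$.

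Adjacent arguments of $\sigma$ have correlation $-1/2$, and non-adjacent ones are independent. Therefore
\begin{equation}\label{eq:chaos}
\|\Psi_m\|_{L^2}^2=\hat\sigma_m^2\big(1+2(-\tfrac12)^m\cos(\pi/L)\big)\qquad(m\ge1).
\end{equation}
For $m\ge2$ this lies between $\frac34\hat\sigma_m^2$ and $\frac32\hat\sigma_m^2$. This proves the variance bound, as $\Var S=\Var\Psi$. For $m=1$ it is at most $\pi^2/(2L^2)$. Hence $[\Psi]^2\le C(|\tau|L^{-2}+\tau^2)$.

If $\chi\le1/2$, apply Lemma~\ref{lem:cov}(b), using only $m_p\ge1$ and $|\Sigma|\le k_0$:
\begin{align*}
\frac{|\mathcal C(y)|}{\mu(y)}&\le C\Big[\frac{|\Sigma|}{k_0}\Big(\frac{|\tau|}{L^2}+\tau^2\Big)+\frac{|\tau|}{k_0}\Big]\\
&\le C\Big(1+\frac{|\Sigma|}{\sqrt{k_0}}\Big)\big(1+\sqrt{r'}|\tau|\big)^2\Big[\frac1{\sqrt{kr}\,L^{3/2}}+\frac{\sqrt L}{r\sqrt k}+\frac L{k\sqrt r}\Big].
\end{align*}
By the choice of $L$, each of the last three terms is at most $C/N_{\rm ov}$. If $\chi>1/2$, then $k\le C$ and $N_{\rm ov}\le C\sqrt r$, and we use Lemma~\ref{lem:cov}(a) instead. In both cases \eqref{eq:target} holds with $\ell=2$ and $N=N_{\rm ov}$. Lemma~\ref{lem:adv} gives the lower bound.

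For the exhaustive search, maximize $n^{-1}\sum_iy_iS'(X_i)$ over all signs $s'$ and all $u'$ in a $1$-net of the sphere. There are $e^{O(k+r)}$ choices. Before conditioning on the labels, each average has mean zero under $\QQ$. Under a teacher, some choice has $s'=s$ and $\tau\ge1/2$. By \eqref{eq:chaos}, its mean is
\[
\sum_{m\ge1}\tau^m\|\Psi_m\|_{L^2}^2\ge\tfrac34\sum_{m\ge2}2^{-m}\hat\sigma_m^2>0 .
\]
Bernstein's inequality and a union bound separate the two cases once $n\ge C(k+r)$. The conditioning at most doubles the error probabilities. \qed

\end{document}
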